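# A Sharp Threshold for the Number of Clusters in Split-and-Merge Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interactive model of Balcan and Blum, a user corrects proposed clusterings of $m$ points by asking for splits and merges. We determine how many clusters a proposal must contain when each of the $k$ target clusters is a semialgebraic set of bounded complexity in $\mathbb R^d$. Every fixed family of such clusterings has a threshold $\tau$, given by a combinatorial condition. With $\tau$ clusters per proposal, $O(\log m)$ requests suffice. With one fewer, $\Omega(m^{1/d})$ are necessary. The threshold is $d+1$ for two linearly separable clusters. It never exceeds $(d+1)k$, whatever the degree of the boundaries, and this bound is attained. For fixed dimension and complexity we also give polynomial-time algorithms that use more clusters. One of them answers a question of Balcan and Blum on image segmentation.

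## 1 Introduction

A user who knows how a dataset should be clustered may be unable to describe that clustering, yet able to criticize a wrong one. Balcan and Blum [5] modeled this situation as follows. An algorithm proposes a clustering of $m$ points, and the user either accepts it or makes one of two requests:

**Split:** this cluster meets more than one of my clusters.

**Merge:** these two clusters lie inside the same one of my clusters.

They showed that if each of the $k$ target clusters belongs to a concept class $C$, then $O(k^3\log|C|)$ requests suffice. However, their algorithm may display a very large number of clusters, and the user must inspect the display in order to answer. They regard this number as the load on the user, and name $O(k)$ or $\mathrm{poly}(k,\log m)$ clusters as the goal. They also show that the goal is out of reach for parities. In this paper we ask when it can be reached, and exactly how many clusters are needed.

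A small example shows that one extra cluster can matter a great deal. Place $m$ points evenly on a circle, and let the target be the two sides of an unknown diameter. An algorithm that displays two clusters needs $\Omega(m)$ requests [5, Theorem 7]. Now allow three. Divide the diameters that are still possible into three nearly equal groups by angle. This cuts the circle into six arcs, which hold the endpoints of groups $1,2,3,1,2,3$ in order. Join the arcs in consecutive pairs. Each of the three resulting clusters is left intact by an entire group, so any split request eliminates about a third of the candidates. At most two merges can precede a split, so $O(\log m)$ requests suffice.

We show that every semialgebraic family behaves in this way. Below, concepts are subsets of $\mathbb R^d$ defined by a bounded number of polynomial inequalities of bounded degree, and the dataset is arbitrary. Hidden constants and exponents depend on $d$ and on these bounds.

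1. Every fixed family $\mathcal H$ of $k$-clusterings has a threshold $\tau(\mathcal H)$, which we characterize exactly. With $\tau$ clusters $O(\log m)$ requests suffice, and with fewer $\Omega(m^{1/d})$ are necessary. Here the constants also depend on $\mathcal H$. The threshold is $d+1$ for a halfspace and its complement, $d+2$ for a ball and its complement, and between $(d+1)\lfloor k/2\rfloor$ and $(d+1)k$ for Voronoi clusterings.
2. Displaying $(d+1)k$ clusters always allows $k^{O(1)}\log m$ requests. For every $d\ge1$ and $k\ge2$, some family has threshold exactly $(d+1)k$. The algorithms in items 1 and 2 are not claimed to be efficient.
3. If the target clusters are unions of $s$ concepts in total, then $O(s\log s)$ clusters and $s^{O(1)}\log m$ requests suffice, in expected polynomial time. This covers segmentations of the plane by $s$ non-crossing segments of arbitrary slopes. The axis-parallel case was posed as an open question in [5].
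4. If each target cluster is a single concept, then $O(k^d)$ clusters and $O(k\log m)$ requests suffice, in deterministic polynomial time. Already for slabs, a deterministic algorithm with this request bound needs $\Omega(k^d/\log k)$ clusters.

Finally, we characterize the cost of clustering an arbitrary class with few clusters, up to polynomial factors. This shows that item 1 needs its geometric assumption: it fails for lines over finite fields.

### 1.1 Related work and motivation

Awasthi and Zadeh [4] improved the generic bound to $O(k\log|C|)$, and Emamjomeh-Zadeh and Kempe [12] obtained that bound within a general noise-tolerant framework. These generic results do not limit the number of clusters displayed. Efficient algorithms are known for particular geometric classes: intervals [5], axis-parallel boxes and hyperplanes with known slopes [4], and clusters that are hyperplanes [18]. Lelkes and Reyzin [18] also prove cryptographic lower bounds. Awasthi, Balcan and Voevodski [3] study local algorithms under stability assumptions on the data. The closest earlier results on the size of proposals are Theorems 7 and 8 of [5].

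Our proofs draw on several known ideas. Lemmas 1 and 2 abstract arguments from [5], and parallel the halving algorithm and Angluin's approximate fingerprints [2]. The threshold theorem uses the density theorem for semialgebraic relations [1, 13, 14]. Lemma 3 constructs brackets, for which see [9]. The count in Lemma 4 follows the idea of Matoušek's fractional Helly theorem [21]. The weights in Section 5 combine Winnow [19] with reweighting for geometric set cover [7, 8]. The use of a packing followed by a partition in Theorem 5 comes from the Mnet construction of Dutta, Ghosh and Mustafa [10].

## 2 Notation and Definitions

The dataset $S$ has $m\ge2$ points, and the target partitions it into at most $k$ clusters. A set $B\subseteq S$ is *pure* for a clustering if it lies inside one of its clusters. An *$L$-cluster algorithm* proposes partitions of $S$ into at most $L$ parts until it proposes the target. After each wrong proposal, an adversarial user returns split$(B)$ for an impure part $B$, or merge$(B,B')$ for two parts whose union is pure. Our lower bounds allow the parts to overlap, as long as they cover $S$.

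A subset of $\mathbb R^d$ has *complexity at most $t$* if membership in it is determined by the signs of $t$ polynomials of degree at most $t$. Until Section 7, a *concept* is such a set. A *hypothesis* is a tuple $h=(h[1],\dots,h[k])$ of concepts. Its *domain* is the set of points lying in exactly one $h[\ell]$. If the domain contains $S$, then $h$ is *legal* and defines a clustering of $S$, possibly with empty clusters.

A *family* $\mathcal H$ is any set of hypotheses with the same $d,t,k$. The algorithm knows $\mathcal H$, and the target is a legal member of it. The standard model of [5] is $\mathcal H=C^k$. For fixed $k$, its extended model is included by increasing $t$. Unless stated otherwise, hidden constants depend only on $d$ and $t$. Running times assume rational data.

The following notion is central.

**Definition.** A list $h_1,\dots,h_N\in\mathcal H$, with $N\ge L$ and repetitions allowed, is *$L$-evasive* if for all distinct indices $i_1,\dots,i_L$ and all labels $\ell_1,\dots,\ell_L$, the sets $h_{i_1}[\ell_1],\dots,h_{i_L}[\ell_L]$ fail to cover the common domain of $h_1,\dots,h_N$. The *threshold* $\tau(\mathcal H)$ is the least $L\ge1$ for which $L$-evasive lists have bounded length.

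Sublists of length at least $L$ remain $L$-evasive. So for $L<\tau$ there are $L$-evasive lists of every length $N\ge L$. If each hypothesis is a set together with its complement, then being $L$-evasive means that any $L$ of the sets have all $2^L$ Venn regions nonempty. Such sets are called *$L$-independent* [17].

We parameterize concepts as $c_a$, with $a\in\mathbb R^p$ and $p=O(1)$. The vector $a$ lists the coefficients of the $t$ polynomials. It also has one entry for each sign vector, which is positive when that sign vector is accepted, and one unused entry. For fixed $x$, whether $x\in c_a$ depends only on the position of $a$ relative to $O(1)$ hyperplanes.

We use five known facts.

**(F1) Counting [6, 11].** Any $n$ sets of bounded complexity in $\mathbb R^d$ give rise to $O(n^d)$ membership patterns. The sets of bounded complexity have $m^{O(1)}$ distinct intersections with $S$, called *traces*. These can be listed in polynomial time from the hyperplane arrangement in parameter space.

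**(F2) Quantifier elimination [6].** A set defined by a first-order formula of bounded length over the reals, with arbitrary real constants, has bounded complexity.

**(F3) Density [13; 14, Theorem 1.1].** For each semialgebraic $E\subseteq(\mathbb R^q)^N$ and $\varepsilon>0$ there is $\alpha>0$ with the following property. If $V\subset\mathbb R^q$ is finite and $|E\cap V^N|\ge\varepsilon|V|^N$, then $V_1\times\dots\times V_N\subseteq E$ for some $V_i\subseteq V$ with $|V_i|\ge\alpha|V|$.

**(F4) Simplicial partitions [20].** Let $p\ge2$ be fixed and let $2\le b<n$ be integers. Any $n$ points in $\mathbb R^p$ can be partitioned into classes with sizes in $[b,2b)$, each enclosed in a relatively open simplex, so that every hyperplane crosses $O((n/b)^{1-1/p})$ of the simplices. A hyperplane *crosses* a simplex if it meets the simplex without containing it.

**(F5) Nets and packings.** Let $\mu$ be a distribution on finitely many sets of bounded complexity in $\mathbb R^d$. Let $R_x$ be the event that the random set contains $x$, and let $0<\varepsilon\le1/2$.

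- (a) With probability at least $1/2$, a sample of $O(\varepsilon^{-1}\log\varepsilon^{-1})$ sets covers every $x$ with $\mu(R_x)\ge\varepsilon$.
- (b) If $\mu(R_x\triangle R_y)>\varepsilon$ for all distinct $x,y\in Y$, then $|Y|=O(\varepsilon^{-d})$.

These are the $\varepsilon$-net theorem [16] and the packing lemma [15, 22], applied with the pattern bound of (F1).

## 3 The Threshold

We start with two lemmas that hold for any finite set $V_0$ of candidate clusterings of $S$ containing the target.

A *phase* on a cover of $S$ proceeds as follows. Assign each point to one set containing it, discard empty sets, and propose the resulting partition. Carry out merge requests until the user accepts or asks for a split. Merged parts are pure, so a part that is split is a subset of a member of the cover. A phase on $L$ sets takes at most $L$ requests.

**Algorithm Cover-and-Eliminate:**

1. Set $V=V_0$.
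2. Cover $S$ by at most $L$ sets, each pure for at least an $\alpha$ fraction of $V$, and run a phase on this cover.
3. On split$(B)$, delete from $V$ every candidate for which $B$ is pure, and return to Step 2.

**Lemma 1.** *If the cover in Step 2 exists for every nonempty $V\subseteq V_0$, then the algorithm uses at most $L(1+\alpha^{-1}\ln|V_0|)$ requests.*

*Proof:* Subsets of pure sets are pure, so each split multiplies $|V|$ by at most $1-\alpha$. The target is never deleted. Hence there are at most $\alpha^{-1}\ln|V_0|$ splits, and every phase but the last ends in one. □

**Lemma 2.** *Let $\mu$ be a distribution on $V_0$ and let $\beta>0$. Suppose every cover of $S$ by at most $L$ sets has a member that is pure with $\mu$-probability at most $\beta$. Then for every randomized $L$-cluster algorithm, some target and user force at least $\lfloor1/(2\beta)\rfloor$ requests with probability at least $1/2$.*

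*Proof:* Designate such a member in every cover. The user asks to split the designated member whenever this is a valid request. Fix the algorithm's coins, and run it for $Q=\lfloor1/(2\beta)\rfloor$ rounds, always returning the designated split. This run does not depend on the target. For a target drawn from $\mu$, all $Q$ answers are valid with probability at least $1-Q\beta\ge1/2$. Averaging over the coins gives a target as claimed. □

We now show that for a semialgebraic family, one of the two lemmas always applies with strong parameters.

**Theorem 1.** *Let $\mathcal H$ be a family of $k$-tuples of sets of complexity at most $t$ in $\mathbb R^d$. The following hold, with constants depending on $\mathcal H$ and $L$.*

*(a) If $L\ge\tau(\mathcal H)$, there is a deterministic $L$-cluster algorithm that uses $O(\log m)$ requests on every dataset of $m$ points.*

*(b) If $L<\tau(\mathcal H)$, then for all large $m$ there is a dataset of at most $m$ points on which every randomized $L$-cluster algorithm needs, for some target and user, $\Omega(m^{1/d})$ requests with probability at least $1/2$.*

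*Proof:* (a) We may take $L=\tau$. Choose $N\ge L$ so that no list of length $N$ is $L$-evasive. Identify hypotheses with parameter vectors in $\mathbb R^{kp}$. Let $V_0$ contain one legal member of $\mathcal H$ for each labeling of $S$ that $\mathcal H$ realizes. By (F1), $|V_0|\le m^{O(k)}$.

For distinct indices $\mathbf i=(i_1,\dots,i_L)$ in $[N]$ and labels $\boldsymbol\ell=(\ell_1,\dots,\ell_L)$, define

$$E_{\mathbf i,\boldsymbol\ell}=\Big\{(h_1,\dots,h_N)\in(\mathbb R^{kp})^N:\ \bigcap_{i=1}^N\mathrm{dom}(h_i)\subseteq\bigcup_{j=1}^L h_{i_j}[\ell_j]\Big\}.$$

There are at most $(Nk)^L$ such relations. They are semialgebraic by (F2), and they do not depend on $S$. Let $\alpha$ be the smallest constant that (F3) gives for any of them with $\varepsilon=(Nk)^{-L}$.

Take a nonempty $V\subseteq V_0$. No list in $V^N$ is $L$-evasive, so the relations cover $V^N$. One of them, say $E_{\mathbf i,\boldsymbol\ell}$, therefore has density at least $\varepsilon$ in $V^N$. Let $V_1,\dots,V_N$ be the sets given by (F3), and put

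$$B_j=S\cap\bigcap_{h\in V_{i_j}}h[\ell_j]\qquad(j=1,\dots,L).$$

The set $B_j$ is pure for every member of $V_{i_j}$, and hence for at least an $\alpha$ fraction of $V$.

It remains to check that these sets cover $S$. Suppose $x\in S$ lies in none of them. For each $j$, choose $h_{i_j}\in V_{i_j}$ with $x\notin h_{i_j}[\ell_j]$. The choices do not conflict, because the indices are distinct. Choose the other $h_i\in V_i$ arbitrarily. All these hypotheses are legal, so $x$ is in their common domain. The tuple therefore lies outside $E_{\mathbf i,\boldsymbol\ell}$, contradicting the choice of the $V_i$. Lemma 1 now gives the bound.

(b) Take an $L$-evasive list $h_1,\dots,h_N$ with common domain $D$. Consider the membership patterns of points of $D$ with respect to the $kN$ concepts in the list, and let $S$ contain one point of $D$ for each pattern. By (F1), $|S|=O((kN)^d)$. So we can have $|S|\le m$ with $N=\Omega(m^{1/d})$. Every $h_i$ is legal for $S$.

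Suppose $S$ has a cover by at most $L$ sets, each pure for $h_i$ for at least $L$ indices $i$. We can greedily assign distinct such indices to the sets. This gives at most $L$ clusters, with distinct indices, that cover $S$. They then cover $D$ as well, which contradicts evasiveness. So every cover has a member that is pure for fewer than $L$ indices. Apply Lemma 2 with a uniformly random index and $\beta=L/N$. □

### 3.1 Halfspaces, Balls and Voronoi Clusterings

The definition of $\tau$ involves neither an algorithm nor a dataset, and it is often easy to evaluate.

**Theorem 2.** *In $\mathbb R^d$, the threshold is $d+1$ for a closed halfspace and its complement, and $d+2$ for a closed ball and its complement. For the open Voronoi cells of $k\ge2$ centers it is at least $(d+1)\lfloor k/2\rfloor$.*

*Proof:* There are arbitrarily many unit vectors $u_j\in\mathbb R^d$ of which any $d$ are linearly independent. The halfspaces $u_j\cdot x\ge0$ are then $d$-independent.

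Conversely, any $d+1$ affine functions on $\mathbb R^d$ satisfy an identity $\sum_i\lambda_if_i\equiv b$ with $\lambda\ne0$. After negating if necessary, either $b<0$, or $b=0$ and some $\lambda_i<0$. In both cases, no point has $f_i<0$ for exactly those $i$ with $\lambda_i<0$. So no $d+1$ closed halfspaces are $(d+1)$-independent, and $\tau=d+1$.

The map $x\mapsto(x,\|x\|^2)$ represents balls by halfspaces in $\mathbb R^{d+1}$, so balls have $\tau\le d+2$. For the reverse inequality, take many closed hemispheres of the unit sphere in $\mathbb R^{d+1}$, any $d+1$ of which have linearly independent normals. Every Venn region of $d+1$ of them has nonempty interior. Choose a pole on none of the boundaries, and reverse the hemispheres that contain it. Stereographic projection from this pole gives a $(d+1)$-independent collection of balls.

For Voronoi cells, fix sites $z_1,\dots,z_{\lfloor k/2\rfloor}$ at mutual distances at least $10$. Let $h_j$ have the centers $z_i\pm u_j$, plus one distant center if $k$ is odd. Choose fewer than $(d+1)\lfloor k/2\rfloor$ cells from distinct $h_j$. At most $d$ of them belong to some site $z_i$. Within distance $1$ of $z_i$, these cells are halfspaces through $z_i$ with independent normals, and the other chosen cells are absent. So a nonempty open set is uncovered, and almost every point of it lies in all the domains. □

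## 4 A General Upper Bound

One might expect $\tau$ to grow with the complexity of the boundaries. We show that it is bounded in terms of $d$ and $k$ alone. The argument also replaces the unspecified constant of Theorem 1(a) by a polynomial in $k$.

The plan is to shrink each concept to a *core* that is shared by many concepts, losing only a thin *margin*. We then display the cores of $d+1$ random hypotheses. A point can be missed only if it lies in $d+1$ margins at once, and in $\mathbb R^d$ such intersections are rare.

**Lemma 3.** *For $0<\varepsilon\le1/2$ there is an integer $r=r(\varepsilon)=O(\varepsilon^{-p})$, $r\ge2$, with the following property. Let $c$ be a random concept whose distribution $\mu$ has finite support and rational probabilities. Then $c$ can be coupled with a random pair $(I,M)$ of sets of complexity at most $t'=O(1)$ so that:*

1. *$I\subseteq c\subseteq I\cup M$ always;*
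2. *$\Pr[x\in M]\le\varepsilon$ for every $x\in\mathbb R^d$;*
3. *the pair takes at most $r$ values, and every value $I_0$ of $I$ satisfies $\mu\{c:c\supseteq I_0\}\ge1/r$.*

*Proof:* Represent $\mu$ as the uniform distribution on $n$ parameter vectors, where $n$ is a multiple of $2r$. The unused coordinate lets us make these vectors distinct. Apply (F4) with $b=n/r$. This gives at most $r$ classes, each with probability in $[1/r,2/r)$.

Let $\Delta$ be the simplex of the class containing the random vector. Put

$$I=\bigcap_{a\in\Delta}c_a,\qquad M=\Big(\bigcup_{a\in\Delta}c_a\Big)\setminus I.$$

These sets have bounded complexity by (F2). Properties 1 and 3 follow from the construction.

If $x\in M$, then one of the $O(1)$ hyperplanes associated with $x$ crosses $\Delta$, because an affine function has constant sign on a simplex that its zero set does not cross. Hence

$$\Pr[x\in M]\le O(r^{1-1/p})\cdot\frac2r=O(r^{-1/p}).$$

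This is at most $\varepsilon$ for a suitable $r=O(\varepsilon^{-p})$. □

**Lemma 4.** *There is a constant $K\ge1$ such that $d+1$ independent copies of the margin $M$ in Lemma 3 have a common point with probability at most $K\varepsilon$.*

*Proof:* Call this probability $\delta$, and let $n=\lfloor1/(2\varepsilon)\rfloor$. We may assume $n\ge d+1$, since otherwise a large $K$ makes the claim trivial.

Draw independent copies $M_1,\dots,M_n$, and fix $J\subseteq[n]$ with $|J|=d+1$. With probability $\delta$, the margins indexed by $J$ have a common point. Condition on those margins and fix such a point $x$. All the other margins avoid $x$ with probability at least $1-n\varepsilon\ge1/2$. So $J$ occurs as a membership pattern with probability at least $\delta/2$. Summing over $J$ and using (F1) gives

$$\frac\delta2\binom n{d+1}=O(n^d).$$

Therefore $\delta=O(1/n)=O(\varepsilon)$. □

**Theorem 3.** *Every family $\mathcal H$ of $k$-tuples of sets of complexity at most $t$ in $\mathbb R^d$ has a deterministic $(d+1)k$-cluster algorithm that uses $O(k^{p(d+1)+2}\log m)$ requests, where $p=p(d,t)$. In particular, $\tau(\mathcal H)\le(d+1)k$.*

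*Proof:* Define $V_0$ as in Theorem 1(a), and take a nonempty $V\subseteq V_0$. Let $\mu$ be the distribution of $h[\ell]$ for independent uniform $h\in V$ and $\ell\in[k]$. Apply Lemma 3 with $\varepsilon=1/(2Kk^{d+1})$.

Draw $h_0,\dots,h_d$ independently and uniformly from $V$. For every $j$ and $\ell$, independently draw $(I_{j,\ell},M_{j,\ell})$ from the conditional law of $(I,M)$ given $c=h_j[\ell]$. Call a tuple $(\ell_0,\dots,\ell_d)\in[k]^{d+1}$ *bad* if $M_{0,\ell_0},\dots,M_{d,\ell_d}$ have a common point.

For a uniformly random tuple, these margins are independent copies of $M$. By Lemma 4, the expected number of bad tuples is at most $k^{d+1}K\varepsilon=1/2$. Fix an outcome with no bad tuple.

Let $x\in S$, and let $\ell_j$ be its label under $h_j$. Then $x\in I_{j,\ell_j}\cup M_{j,\ell_j}$ for every $j$. The point cannot lie in all $d+1$ margins, so it lies in some core. Thus the $(d+1)k$ sets $S\cap I_{j,\ell}$ cover $S$. By property 3, each is pure for at least a $1/r$ fraction of $V$, where $r=O(k^{p(d+1)})$.

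Lemma 1, with $\ln|V_0|=O(k\log m)$, gives the request bound. If $\tau$ exceeded $(d+1)k$ or were infinite, this bound would contradict Theorem 1(b). □

## 5 Efficient Algorithms

The preceding algorithms maintain $m^{O(k)}$ hypotheses. To obtain polynomial time, we keep weights on individual concepts instead. The dimension and complexity are fixed in this section, and the exponents we obtain are large.

Let $F$ be the set of traces on $S$ of all sets of complexity at most $t$. Let $F'$ be the corresponding set for the complexity $t'$ of Lemma 3. Both can be listed in polynomial time. We assume that $S$ is covered by $s$ unknown traces $c_1^*,\dots,c_s^*\in F$, each pure for the target.

Each $c\in F$ has a weight $w_c$, initially $1$. Write $W=\sum_cw_c$ and $w(B)=\sum_{c\supseteq B}w_c$. To *promote* $B$ is to double $w_c$ for all $c\supseteq B$. To *eliminate* $B$ is to set those weights to zero. We measure progress by

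$$\Phi=\frac1s\sum_{i=1}^s\log_2w_{c_i^*}-\log_2W.$$

Initially $\Phi=-\log_2|F|$, and always $\Phi\le0$.

**Lemma 5.** *If $B$ lies in some $c_i^*$ and $w(B)\le W/(2s)$, then promoting $B$ increases $\Phi$ by at least $1/(4s)$. If $B$ is impure and $w(B)\ge\beta W$, then eliminating $B$ increases $\Phi$ by at least $\beta$.*

*Proof:* The promotion adds at least $1/s$ to the first term of $\Phi$. It adds at most $\log_2(1+1/(2s))<3/(4s)$ to $\log_2W$. An impure set lies in no $c_i^*$, so its elimination leaves the first term unchanged. It multiplies $W$ by at most $1-\beta$. □

To *rebalance* is to promote $\{x\}$ repeatedly, as long as some $x\in S$ has $w(\{x\})<W/(2s)$. All our updates will satisfy Lemma 5, so an entire run has at most $4s\log_2|F|$ promotions. In particular, rebalancing terminates and the weights have polynomially many bits. When applying Lemma 3 to the distribution $\mu=w/W$, we represent each trace by one concept.

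### 5.1 Unions of Concepts and Image Segmentation

Let $r=r(1/(4s))$.

**Algorithm Cluster-Unions:**

1. Rebalance, and let $G=\{B\in F':w(B)\ge W/r\}$.
2. Compute a minimum fractional cover of $S$ by $G$ using linear programming. Sample $O(s\log s)$ sets in proportion to their fractional values, and repeat the sampling until the sample covers $S$.
3. Run a phase on this cover. On split$(B)$, eliminate $B$ and return to Step 1.

**Theorem 4.** *Fix $d$ and $t$. Suppose each target cluster is a union of traces of concepts, with at most $s$ concepts in total, where $s\ge2$ is known. Then Algorithm **Cluster-Unions** displays $O(s\log s)$ clusters and uses $O(s^{p+1}\log s\,\log m)$ requests. Its expected running time is polynomial in $s$ and the input size.*

*Proof:* After rebalancing, apply Lemma 3 to $\mu=w/W$ with $\varepsilon=1/(4s)$. The trace of every core belongs to $G$, and each $x\in S$ satisfies

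$$\Pr[x\in I]\ge\Pr[x\in c]-\Pr[x\in M]\ge\frac1{2s}-\frac1{4s}=\frac1{4s}.$$

So the linear program has value at most $4s$. Its normalized solution covers each point with probability at least $1/(4s)$. By (F5a), each attempt in Step 2 succeeds with probability at least $1/2$.

A part that is split is a subset of a member of $G$, so its weight is at least $W/r$. By Lemma 5, there are at most $r\log_2|F|=O(s^p\log m)$ splits. Each phase takes $O(s\log s)$ requests. □

For image segmentation, suppose $s$ non-crossing segments that avoid the data divide the plane into faces, and each target cluster is a union of faces. Vertical decomposition cuts the faces into $O(s)$ trapezoids and vertical walls, possibly unbounded. Each piece is pure and has bounded complexity, so Theorem 4 applies. The regions may be nonconvex or disconnected, and the slopes need not be known.

### 5.2 Linearly Many Requests in $k$

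Now suppose each target cluster is the trace of a single concept, so that $s=k$. A merge request then reveals a subset of some $c_i^*$, and we can use it to promote. Let $r_0=r(1/2)$, which is a constant.

**Algorithm Cluster-Concepts:**

1. Rebalance, and set $\theta=W/(2kr_0)$.
2. Partition $S$ into $O(k^d)$ parts $B$ with $w(B)\ge\theta$, as described in the proof below.
3. While two parts satisfy $w(B\cup B')\ge\theta$, replace them by their union. Propose the resulting partition.
4. On split$(B)$, eliminate $B$. On merge$(B,B')$, promote $B\cup B'$. Return to Step 1.

**Theorem 5.** *Fix $d$ and $t$, and suppose each of the $k$ target clusters is the trace of one concept. Then Algorithm **Cluster-Concepts** displays $O(k^d)$ clusters, uses $O(k\log m)$ requests, and runs in deterministic polynomial time.*

*Proof:* We first implement Step 2. Let $\mu=w/W$ and $R_x=\{c:x\in c\}$, so that $\mu(R_x)\ge1/(2k)$ for all $x\in S$. Greedily choose a maximal $Y\subseteq S$ whose pairwise distances $\mu(R_x\triangle R_y)$ exceed $1/(8k)$. By (F5b), $|Y|=O(k^d)$. Assign every $x\in S$ to some $y\in Y$ at distance at most $1/(8k)$. Then $\mu(R_x\mid R_y)\ge3/4$.

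Fix $y$, and apply Lemma 3 with $\varepsilon=1/2$ to $\mu$ conditioned on $R_y$. A point assigned to $y$ lies in the core with probability at least $3/4-1/2>0$. So at most $r_0$ cores cover all points assigned to $y$. Their traces belong to $F'$ and have weight at least $W\mu(R_y)/r_0\ge\theta$.

Since $r_0$ is constant, exhaustive search in $F'$ finds such a cover in polynomial time. Do this for every $y$ and make the sets disjoint. Shrinking a set cannot decrease its weight, so this completes Step 2.

After Step 3, each part has weight at least $\theta$, and each union of two parts has weight less than $\theta\le W/(2k)$. By Lemma 5, a split increases $\Phi$ by at least $1/(2kr_0)$ and a merge by at least $1/(4k)$. So there are at most $2kr_0\log_2|F|=O(k\log m)$ requests. □

## 6 Lower Bounds

We first show that the bound $(d+1)k$ of Theorem 3 is exact.

**Theorem 6.** *Let $C$ consist of the sets $(A\setminus H)\cup(A'\cap H')$ in $\mathbb R^d$, where $A,A'$ are balls and $H,H'$ are hyperplanes. Then $\tau(C^k)=(d+1)k$ for every $d\ge1$ and $k\ge2$.*

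*Proof:* Let $N\ge(d+1)k$. For $j\in[N]$, let $H_j$ be the hyperplane

$$x_1+x_2j+\dots+x_dj^{d-1}+j^d=0.$$

For $J\subseteq[N]$ with $|J|\le d$, let $x_J$ list the non-leading coefficients of $z^{d-|J|}\prod_{j\in J}(z-j)$, starting with the constant term. Then $x_J\in H_j$ exactly when $j\in J$.

Enclose all the $x_J$ in a ball. Take $k$ translates of this configuration with disjoint balls $A^\ell$ and hyperplanes $H_j^\ell$, indexed by $\ell$ modulo $k$. Define

$$h_j[\ell]=(A^\ell\setminus H_j^\ell)\cup(A^{\ell+1}\cap H_j^{\ell+1}).$$

Every $h_j$ has domain $\bigcup_\ell A^\ell$.

Choose $(d+1)k-1$ clusters from distinct hypotheses. Some label $\ell$ is chosen for a set $J$ of at most $d$ indices. Consider the copy of $x_J$ in $A^\ell$. Under $h_j$ with $j\in J$, its label is $\ell-1$, while the chosen label is $\ell$. Under every other chosen hypothesis, its label is $\ell$, while the chosen label is not. So this point is uncovered, and the list is $((d+1)k-1)$-evasive. Since $N$ is arbitrary, $\tau\ge(d+1)k$. Theorem 3 gives equality. □

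Next we show that the $O(k^d)$ clusters of Theorem 5 are necessary up to a logarithmic factor. A *slab* is a set $\{x:a<u\cdot x\le b\}$.

**Theorem 7.** *Fix $d\ge2$. Let $k\ge2$, $L\le k^d$ and $S=\{1,\dots,2k\}^d$, and suppose the target consists of at most $k$ parallel slabs. Then every deterministic $L$-cluster algorithm needs at least $\lfloor\gamma k^{d+1}/L\rfloor$ requests in the worst case, where $\gamma=\gamma(d)>0$. In particular, achieving $O(k\log m)$ requests requires $L=\Omega(k^d/\log k)$.*

*Proof:* Call $B\subseteq S$ *thin* for a unit vector $u$ if its width in direction $u$ is at most $6\sqrt d$. We first bound the probability $\sigma$ that a nonempty $B$ is thin for a uniformly random $u$.

Let $P=\mathrm{conv}(B)+[-\frac12,\frac12]^d$ and $D=P-P$. The body $D$ is centrally symmetric, and $\mathrm{vol}(D)\ge\mathrm{vol}(P)\ge|B|$. If $B$ is thin for $u$, then $P$ has width at most $7\sqrt d$ in that direction, so $u/(7\sqrt d)$ lies in the polar body $D^\circ$. Writing $v_d$ for the volume of the unit ball, we get

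$$\mathrm{vol}(D^\circ)\ge\sigma v_d(7\sqrt d)^{-d}.$$

The Blaschke–Santaló inequality [23] states that $\mathrm{vol}(D)\,\mathrm{vol}(D^\circ)\le v_d^2$. Hence $\sigma\le K_d/|B|$, where $K_d=v_d(7\sqrt d)^d$.

The user always asks to split a largest part. This part has at least $2^dk^d/L\ge2$ points. Set $\gamma=1/(2K_d)$. We show that any $Q\le\gamma k^{d+1}/L$ such answers are consistent with a target.

For random $u$, the expected number of requested parts that are thin is at most $QK_dL/k^d\le k/2$. Almost every $u$ gives the points of $S$ distinct projections. Fix such a $u$ for which at most $k/2$ requested parts are thin.

The projection of $S$ has length less than $2k\sqrt d$. We can therefore divide $S$ into $\lfloor k/2\rfloor\ge k/3$ slabs perpendicular to $u$, each of width at most $6\sqrt d$. Every requested part that is not thin is now impure. One further parallel cut through each thin part makes those impure too. The result has at most $k$ slabs, and all $Q$ answers are valid for it.

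The last assertion follows because $\log m=O(\log k)$ on this dataset. □

## 7 Relation to Non-Geometric Classes

For arbitrary classes, Lemmas 1 and 2 still give a characterization up to polynomial factors. For a finite set $V_0$ of clusterings of $S$, define

$$\rho=\min_{\mu,\nu}\ \max_{B\subseteq S}\ \nu(B)\Pr_{h\sim\mu}[B\text{ is pure for }h],$$

where $\mu$ and $\nu$ range over distributions on $V_0$ and $S$. This quantity is an analogue of the monochromatic rectangle bound in communication complexity.

**Theorem 8.** *Every randomized $L$-cluster algorithm for $V_0$ needs, for some target and user, at least $\lfloor1/(2L\rho)\rfloor$ requests with probability at least $1/2$. Conversely, $L=1+\lfloor\rho^{-1}\ln m\rfloor$ clusters and $L(1+\rho^{-1}\ln|V_0|)$ requests suffice.*

*Proof:* Take a minimizing pair $\mu,\nu$. Every cover by at most $L$ sets has a member with $\nu(B)\ge1/L$, and that member is pure with probability at most $L\rho$. Apply Lemma 2.

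For the converse, let $\mu$ be uniform on a nonempty $V\subseteq V_0$, and let $\nu$ be uniform on the points not yet covered. Some set contains at least a $\rho$ fraction of these points and is pure for at least a $\rho$ fraction of $V$. Repeating this choice covers $S$ within $L$ steps. Apply Lemma 1. □

Thus the numbers of clusters and requests can both be polynomial in $k$, $\log m$ and $\log|C|$ exactly when $1/\rho$ is.

Theorem 8 also shows that bounded VC dimension cannot replace the assumption of Theorem 1. Let the target be a line and its complement in a plane. Over any field, no three lines are $3$-independent: if three distinct lines share a point, then no point lies on exactly two of them. So $\tau\le3$, and over the reals three clusters and $O(\log m)$ requests suffice.

Now take $S=\mathbb F_q^2$, with $\mu$ and $\nu$ uniform. Let $Z$ be the number of points of $B$ on a random line. Then

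$$\mathbf EZ=\frac{|B|}q,\qquad \mathbf E[Z(Z-1)]=\frac{|B|(|B|-1)}{q^2+q}\le(\mathbf EZ)^2,$$

so $\mathrm{Var}\,Z\le\mathbf EZ$. If $|B|>q$, then $B$ is pure only when $Z=0$. By Chebyshev's inequality, this has probability at most $q/|B|$. If $|B|\le q$, then $\nu(B)\le1/q$. Hence $\rho\le1/q$, and $L$ clusters require at least $\lfloor\sqrt m/(2L)\rfloor$ requests.

## 8 Conclusions

For every semialgebraic family of bounded complexity, we have identified the exact number of clusters at which the cost of split-and-merge clustering drops from polynomial to logarithmic in the size of the dataset. This number is at most $(d+1)k$. In fixed dimension, the goal of $O(k)$ clusters set in [5] can therefore always be met for such families.

Three questions remain. First, our algorithms that run in time polynomial in $k$ display $O(k\log k)$ or $O(k^d)$ clusters, and we do not know for which classes $O(k)$ clusters are possible in polynomial time. Second, our bounds for Voronoi clusterings differ by a factor of about two, and the exact threshold is open. Third, it would be interesting to know whether $O(k^{d+1}\log m/L)$ requests are achievable for $(d+1)k\le L\le k^d$, which would match Theorem 7 up to a logarithmic factor throughout that range.
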